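\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\allowdisplaybreaks

\begin{document}

\title{Incompressible quantum dichotomies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

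\begin{abstract}
Buscemi, Sutter and Tomamichel transform one pair of quantum states into another, up to an error on the first state, with channels that pass on a single classical bit. We determine how far this can be improved by passing on more. If one of the pairs commutes, a $k$-valued classical message comes within $1/k$ of the optimal trace distance in every dimension. For general $d$-dimensional pairs, we show that the worst-case loss with a $k$-dimensional quantum system and an unlimited classical message is $1-k/d$, up to a universal factor. The lower bound comes from explicit pairs with less than one bit of relative entropy that are rigid: a channel that preserves both states up to error $\eps$ has entanglement fidelity $1-O(\eps)$, uniformly in $d$. We also bound how far their sufficient condition can be improved by adding inequalities that compare a function of the initial pair with a function of the target pair. Already in dimension four, no finite list is necessary for exact transformation and sufficient for transformation with a small fixed error. For pairs whose max-divergence is at most one bit, deciding the optimal error to a small constant accuracy takes $2^{\Theta(d^2)}$ such inequalities at the worst error threshold.
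\end{abstract}

\section{Introduction}

The comparison of dichotomies, that is, of pairs of probability distributions or of quantum states, is one of the basic problems in the theory of statistical experiments. Classically it is settled by Blackwell's theorem~\cite{blackwell} and its approximate versions~\cite{renes}: a dichotomy is described by the distribution of its likelihood ratio. Once a small error is tolerated, this description can be discretized and the size of the alphabet plays no further role. A bounded number of inequalities decides whether a transformation exists, and a bounded number of bits extracted from the input suffices to perform it.

In the quantum setting, binary tests characterize exact transformations of qubit pairs~\cite{au}, but not of general pairs~\cite{jencova,matsumoto14}. Buscemi, Sutter and Tomamichel~\cite{bst}, building on Matsumoto~\cite{matsumoto10}, showed that much of the classical simplicity returns if one asks for a channel with $\cE(\sigma_1)=\sigma_2$ and only $\cE(\rho_1)\approx\rho_2$ (see also~\cite{wangwilde}). Their sufficient condition~\cite[Lemma~3.3]{bst} is a single inequality between smoothed divergences. Their channel performs a binary test and prepares one of two states, so a single bit travels from input to output. This is enough to reach the optimal asymptotic rate. Later work has obtained second-order expansions for commuting targets~\cite{lipka}, the strong converse exponent in purified distance~\cite{bertayao}, and results on exact rates~\cite{rubboli,additive}.

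For a single copy, one bit and one inequality are not optimal even classically. The classical picture suggests, however, that a few more bits or qubits, and a few more inequalities, should close the gap to any desired accuracy. In this paper we show that this fails for quantum dichotomies, and we determine by how much.

Our main result is an explicit dichotomy in every dimension $d$ that is \emph{rigid}: every channel that preserves its two states up to trace distance $\eps$ has entanglement fidelity at least $1-C\eps$, for a universal constant $C$. The states satisfy $\frac12\sigma\le\rho\le\frac32\sigma$, so they carry less than one bit of distinguishability. Nevertheless, they cannot be passed accurately through a quantum system of dimension $d/2$, even with an unlimited classical message. It follows that the worst-case cost of a $k$-dimensional bottleneck is $1-k/d$ up to a constant factor. We then use the same tools to count inequalities of the form $f(\rho_1,\sigma_1)\ge g(\rho_2,\sigma_2)$. At a small constant accuracy, infinitely many are needed in dimension four. If $\rho_i\le2\sigma_i$, the number is $2^{\Theta(d^2)}$ at the worst error threshold.

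The closest earlier results concern errors that vanish or shrink with the dimension. Koashi and Imoto~\cite{ki} describe the channels that preserve a family of states exactly. For a generic pair only the identity does so, and compactness extends this to an error tolerance that depends on the pair. Bluhm, Rauber and Wolf~\cite{brw} prove a related incompressibility result for measurements. Anshu, Leung and Touchette~\cite{alt} give two classical states whose blind compression rate is nearly maximal at a positive error. That error decreases with $d$, as it must for commuting states by Proposition~\ref{prop:classical} below. Obstructions to finite complete sets of monotones are known for exact transformations~\cite{dgks}. What is new here is that the tolerated error is a universal constant, a regime in which classical dichotomies show none of these obstructions.

The proof combines two known ideas. The first is that near-equality in data processing can be expressed through a sum of squares~\cite{lr,cv,glmr}. The second is that a quantum expander certifies a maximally entangled state of any dimension with a constant number of checks~\cite{ahlnsv}. Our contribution is to store all generators of an expander in just two states, as the coherences of $\rho$ between a few eigenspaces of $\sigma$, and to recover them with no loss in the dimension.

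Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} treats commuting dichotomies and then proves the main results, Theorems~\ref{th:rigid} and~\ref{th:bottleneck}, together with a version for sequences of dichotomies, Theorem~\ref{th:sequences}. Section~\ref{sec:criteria} counts inequalities in Theorems~\ref{th:infinite} and~\ref{th:count}. Section~\ref{sec:app} gives applications to athermality and blind compression, and Section~\ref{sec:discussion} lists open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

All Hilbert spaces are finite-dimensional and $\log$ has base two. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert--Schmidt norms, and $T(\rho,\tau):=\frac12\|\rho-\tau\|_1$. The traceless part of a $d\times d$ matrix $K$ is $K^\circ$, so that $\|K^\circ\|_2=\min_{z\in\CC}\|K-zI\|_2$.

A \emph{dichotomy} is a pair of states $(\rho,\sigma)$ with $\sigma$ invertible. For $A=(\rho_1,\sigma_1)$ and $B=(\rho_2,\sigma_2)$, the optimal transformation error is
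\begin{align}\label{eq:err}
\err(A\to B):=\min\big\{T(\cE(\rho_1),\rho_2):\ \cE\text{ is a channel with }\cE(\sigma_1)=\sigma_2\big\}.
\end{align}
Composing channels shows that $\err$ satisfies the triangle inequality.

\subsection{Some channels and their properties}

A \emph{measure-and-prepare channel with $k$ outcomes} has the form $Y\mapsto\sum_{x=1}^k\tr(E_xY)\gamma_x$ for a POVM $\{E_x\}$ and states $\gamma_x$. The test-and-prepare channels of~\cite{bst} are the case $k=2$.

A channel has \emph{Schmidt number} at most $k$ if it has Kraus operators of rank at most $k$. These are the channels that factor through a $k$-dimensional quantum system together with an arbitrary classical register (see, e.g.,~\cite{sekatski}). The property is preserved under composition with any channel, and every measure-and-prepare channel has it with $k=1$. We write $\err_k(A\to B)$ for the minimum in~\eqref{eq:err} over channels of Schmidt number at most $k$.

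The \emph{entanglement fidelity} of a channel on $\CC^d$ with Kraus operators $K_l$ is $F_e(\cE):=d^{-2}\sum_l|\tr K_l|^2$. Since $\sum_l\|K_l\|_2^2=d$, we have
\begin{align}\label{eq:Fe}
1-F_e(\cE)=\frac1d\sum_l\|K_l^\circ\|_2^2 .
\end{align}
The inequality $|\tr K|^2\le\operatorname{rank}(K)\|K\|_2^2$ gives the known bound~\cite{th}
\begin{align}\label{eq:rank}
F_e(\cE)\le k/d\qquad\text{if $\cE$ has Schmidt number at most $k$.}
\end{align}

We need a quantum expander in every dimension. As in~\cite{harrow}, it is obtained from an irreducible representation.

\begin{proposition}\label{prop:lps}
Let $U_1,U_2,U_3$ represent the rotations by $\arccos(-3/5)$ about the three coordinate axes in the $N$-dimensional irreducible representation of $\mathrm{SU}(2)$. Then every $N\times N$ matrix $K$ satisfies
\begin{align}
\sum_{i=1}^3\|[U_i,K]\|_2^2\ge\tfrac32\|K^\circ\|_2^2 .
\end{align}
\end{proposition}

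\begin{proof}
Lubotzky, Phillips and Sarnak~\cite{lps} proved that the sum of these three rotations and their inverses has norm $2\sqrt5$ on the mean-zero functions in $L^2(S^2)$. Under conjugation, the traceless matrices decompose into the spins $1,\dots,N-1$, each of which occurs in that space. The left-hand side is therefore at least $(6-2\sqrt5)\|K^\circ\|_2^2$.
\end{proof}

\section{Bottlenecks for pairwise state transformation}\label{sec:main}

\subsection{Bottlenecks for commuting states}

We begin with the elementary benchmark against which the quantum results should be read.

\begin{proposition}\label{prop:classical}
Suppose that $A$ or $B$ is a commuting pair. Then for every $k$ there is a measure-and-prepare channel with $k$ outcomes that transforms the second state exactly and has error at most $\err(A\to B)+1/k$. No smaller constant than $1/k$ works in all dimensions.
\end{proposition}

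\begin{proof}
It suffices to transform a commuting dichotomy $(p,q)$ into itself with error $1/k$, since the result can be composed with an optimal channel. Order the letters by decreasing $p_j/q_j$ and represent them by uniform points in consecutive intervals of lengths $q_j$. This reversible step turns $q$ into the uniform density on $[0,1]$ and $p$ into a non-increasing density $f$.

Cut $[0,1]$ into consecutive intervals $I_1,\dots,I_k$ with $\int_{I_i}f=1/k$, and measure which one occurs. On outcome $i<k$, prepare the density $kf1_{I_{i+1}}$. Because $f\le1/(k|I_i|)$ on $I_{i+1}$, the function
\begin{align*}
h:=1-\sum_{i<k}|I_i|\,kf1_{I_{i+1}}
\end{align*}
is non-negative, and its integral is $|I_k|$. On outcome $k$, prepare $h/|I_k|$. The uniform density is preserved, and the image of $f$ dominates $f$ outside $I_1$. The error is thus at most $1/k$.

For optimality, take $A=B$ with $\rho=I/d$ and $\sigma\propto\sum_jM^{-j}\kb jj$. Let $M\to\infty$ along a sequence for which the optimal $E_x$ and $\gamma_x$ converge. The probability of a transition $j\to i$ is at most $M^{j-i}$, so the limiting channel never increases the letter. Some outcome $x$ has probability at least $1/k$ under $\rho$. Let $j_0$ be the smallest letter that can produce it. Then $\gamma_x$ is supported on $\{1,\dots,j_0\}$. This set loses no probability and gains at least $1/k-1/d$. Finally, let $d\to\infty$.
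\end{proof}

\subsection{Necessary condition for approximate state transformation}\label{sec:necessary}

Our examples share the following structure. Fix $m\ge2$ and put $s_a:=2^{2^{a-m}}$ for $a=1,\dots,m$. These numbers lie in $[1,2]$, and the ratios $s_a/s_b$ with $a\ne b$ are pairwise distinct. Let $P_1,\dots,P_m$ be orthogonal projectors on $\CC^d$, of any ranks, that sum to the identity. Write $X_{ab}:=P_aXP_b$, and let $\cV$ be the space of Hermitian $X$ with $X_{aa}=0$ for all $a$. For $X\in\cV$ with $\|X\|\le1$, define
\begin{align}\label{eq:states}
S:=\sum_as_aP_a,\qquad\sigma:=\frac S{\tr S},\qquad\rho_X:=\frac{S+X/2}{\tr S}.
\end{align}
Then $\sigma$ and $\rho_X$ are states, and
\begin{align}\label{eq:bounded}
\frac I{2d}\le\sigma\le\frac{2I}d,\qquad\frac12\sigma\le\rho_X\le\frac32\sigma .
\end{align}

The next lemma says that a channel can turn $X$ into a matrix $X'$ with blocks of the same size only if its Kraus operators intertwine each block separately.

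\begin{lemma}\label{lem:intertwine}
There is a constant $C_m$, depending only on $m$, with the following property. For all $X,X'\in\cV$ of norm at most one and every channel $\cE$ on $\CC^d$ with Kraus operators $K_l$,
\begin{align}\label{eq:intertwine}
\sum_l\sum_{a\ne b}\|X'_{ab}K_l-K_lX_{ab}\|_2^2\le C_m\,\xi ,
\end{align}
where
\begin{align*}
\xi:=\|\cE(X)-X'\|_1+\|\cE(S)-S\|_1+\sum_{a\ne b}\Big|\|X_{ab}\|_2^2-\|X'_{ab}\|_2^2\Big| .
\end{align*}
\end{lemma}

\begin{proof}
For $t\in[0,\frac12]$, let
\begin{align}\label{eq:L}
L=L_t:=\sum_{a\ne b}\frac{X_{ab}}{ts_a+(1-t)s_b},\qquad\text{so that}\qquad tSL+(1-t)LS=X .
\end{align}
Define $L'=L'_t$ from $X'$ in the same way, and consider
\begin{align*}
\Gamma:=(1-t)\sum_l\big\|(L'K_l-K_lL)S^{1/2}\big\|_2^2+t\sum_l\big\|(L'^\dagger K_l-K_lL^\dagger)S^{1/2}\big\|_2^2 .
\end{align*}
Since $\cE$ preserves traces and adjoints, the two sums are, respectively,
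\begin{align*}
&\tr L'^\dagger L'\cE(S)+\tr L^\dagger LS-2\re\tr L'^\dagger\cE(LS),\\
&\tr L'L'^\dagger\cE(S)+\tr L^\dagger SL-2\re\tr L'^\dagger\cE(SL).
\end{align*}
Put $W:=(1-t)L'^\dagger L'+tL'L'^\dagger$. By~\eqref{eq:L} we have $\tr WS=\tr L'^\dagger X'$, and hence
\begin{align}
\Gamma=\tr W\big(\cE(S)-S\big)-2\re\tr L'^\dagger\big(\cE(X)-X'\big)+\tr L^\dagger X-\tr L'^\dagger X' .
\end{align}
Here $\|L'\|\le m^2$, $\|W\|\le m^4$ and
$\tr L^\dagger X=\sum_{a\ne b}\|X_{ab}\|_2^2/(ts_a+(1-t)s_b)$. Thus $\Gamma\le m^4\xi$. Keeping only the first sum in $\Gamma$, and using $S\ge I$ and $1-t\ge\frac12$, we obtain
\begin{align}\label{eq:eacht}
\sum_l\|L'_tK_l-K_lL_t\|_2^2\le2m^4\xi\qquad\text{for all }t\in[0,\tfrac12].
\end{align}

The $m(m-1)$ functions $t\mapsto1/(ts_a+(1-t)s_b)$ have the distinct poles $1/(1-s_a/s_b)$, so they are linearly independent on $[0,\frac12]$. We can therefore choose $m(m-1)$ points $t_j$ at which their matrix of values is invertible. This gives coefficients $c_{abj}$, depending only on $m$, such that
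\begin{align*}
X_{ab}=\sum_jc_{abj}L_{t_j}\qquad\text{and}\qquad X'_{ab}=\sum_jc_{abj}L'_{t_j}.
\end{align*}
The claim now follows from~\eqref{eq:eacht} and the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Bottlenecks for general states}

We can now state the two main theorems.

\begin{theorem}[Rigid dichotomies]\label{th:rigid}
There is a universal constant $C\ge1$ such that, for every $d\ge2$, there is a dichotomy $(\rho,\sigma)$ on $\CC^d$ satisfying~\eqref{eq:bounded} for which every channel $\cE$ on $\CC^d$ obeys
\begin{align}\label{eq:rigid}
1-F_e(\cE)\le C\Big(T\big(\cE(\rho),\rho\big)+T\big(\cE(\sigma),\sigma\big)\Big).
\end{align}
For $d\ge12$, the state $\sigma$ has at most five distinct eigenvalues.
\end{theorem}

\begin{remark}
Errors are allowed on both states here. The linear dependence on the error is optimal, as is seen by mixing the identity with the channel that always outputs $\sigma$.
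\end{remark}

\begin{proof}
First let $d=4N+r$ with $N\ge3$ and $0\le r\le3$. Take $m=5$ and $\CC^d=(\CC^4\otimes\CC^N)\oplus\CC^r$. Let $P_a=\kb aa\otimes I$ for $a\le4$, and let $P_5$ project onto $\CC^r$. With the unitaries of Proposition~\ref{prop:lps}, define $Y\in\cV$ by
\begin{gather*}
Y_{1b}=\kb1b\otimes I\quad(b=2,3,4),\\
Y_{23}=\kb23\otimes U_1,\qquad Y_{34}=\kb34\otimes U_2,\qquad Y_{42}=\kb42\otimes U_3 .
\end{gather*}
Let $Y_{15}$ be an isometry from $\CC^r$ into the first block. The adjoint blocks are fixed by Hermiticity and the remaining blocks are zero. Each block row contains at most four non-zero blocks, all contractions, so $\|Y\|\le4$. We set $X:=Y/4$ and $\rho:=\rho_X$.

We claim that every matrix $K$ satisfies
\begin{align}\label{eq:gap}
\|K^\circ\|_2^2\le150\,\theta^2,\qquad\text{where}\quad\theta:=\max_{a\ne b}\|[Y_{ab},K]\|_2 .
\end{align}
By the Leibniz rule, the commutator of $K$ with a product of $j$ blocks has Hilbert--Schmidt norm at most $j\theta$. Now $P_1=Y_{12}Y_{21}$, and $P_a=Y_{a1}Y_{1a}$ for $a\ge2$. Hence
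\begin{align*}
\sum_{a\ne b}\|K_{ab}\|_2^2=\sum_a\|P_a[P_a,K]\|_2^2\le20\,\theta^2 .
\end{align*}
The products $Y_{12}Y_{23}Y_{31}$, $Y_{13}Y_{34}Y_{41}$ and $Y_{14}Y_{42}Y_{21}$ are the operators $\kb11\otimes U_i$. Compressing their commutators with $K$ to the first block gives $\|[U_i,K_{11}]\|_2\le3\theta$. With $z:=\tr K_{11}/N$, Proposition~\ref{prop:lps} yields $\|K_{11}-zP_1\|_2^2\le18\,\theta^2$. Finally, for $a\ge2$,
\begin{align*}
Y_{1a}(K_{aa}-zP_a)=P_1[Y_{1a},K]P_a+(K_{11}-zP_1)Y_{1a}.
\end{align*}
Since $Y_{1a}$ is isometric on block $a$, we get $\|K_{aa}-zP_a\|_2^2\le(1+\sqrt{18})^2\theta^2\le28\,\theta^2$. Adding these bounds gives $\|K-zI\|_2^2\le150\,\theta^2$, which proves~\eqref{eq:gap}.

We apply~\eqref{eq:gap} to each Kraus operator, and then Lemma~\ref{lem:intertwine} with $X'=X$. By~\eqref{eq:Fe},
\begin{align*}
1-F_e(\cE)\le\frac{2400}d\sum_l\sum_{a\ne b}\|[X_{ab},K_l]\|_2^2\le\frac{2400\,C_5}d\Big(\|\cE(X)-X\|_1+\|\cE(S)-S\|_1\Big).
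\end{align*}
Because $X=2(\tr S)(\rho-\sigma)$ and $\tr S\le2d$, the last bracket is at most $12d$ times the bracket in~\eqref{eq:rigid}.

For the finitely many $d<12$, take $m=d$, $P_a=\kb aa$ and $X=\frac1d\sum_{a\ne b}\kb ab$. Only scalars commute with all $X_{ab}$, so $\sum_{a\ne b}\|[X_{ab},K]\|_2^2$ is positive definite on traceless matrices. This replaces~\eqref{eq:gap}, and the same argument applies after enlarging $C$.
\end{proof}

\begin{theorem}[Cost of a bottleneck]\label{th:bottleneck}
For all $d\ge2$ and $1\le k\le d$,
\begin{align}
\frac1C\Big(1-\frac kd\Big)\le\sup_{A,B}\big\{\err_k(A\to B)-\err(A\to B)\big\}\le1-\frac kd ,
\end{align}
where the supremum is over dichotomies on $\CC^d$ and $C$ is the constant of Theorem~\ref{th:rigid}.
\end{theorem}

\begin{proof}
For the lower bound, let $A=B$ be the dichotomy of Theorem~\ref{th:rigid}. Then $\err(A\to B)=0$, and we combine~\eqref{eq:rigid} with~\eqref{eq:rank}.

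For the upper bound, let $\Pi$ project onto a uniformly random set of $k$ vectors from an eigenbasis of $\sigma_1$. The channel
\begin{align*}
\mathcal D(Y):=\frac dk\,\EE[\Pi Y\Pi]=\frac{k-1}{d-1}\,Y+\frac{d-k}{d-1}\diag(Y)
\end{align*}
has Schmidt number at most $k$ and preserves $\sigma_1$. The pinching inequality $\diag(\rho_1)\ge\rho_1/d$ gives $\mathcal D(\rho_1)\ge\frac kd\rho_1$, and so $T(\mathcal D(\rho_1),\rho_1)\le1-k/d$. It remains to follow $\mathcal D$ by an optimal channel.
\end{proof}

\subsection{Bottlenecks for asymptotic state transformation}

One-shot bounds usually hold up to additive terms, so it is natural to ask whether a surplus of distinguishability in the initial pair removes the obstruction. Consider sequences whose regularized sandwiched R\'enyi divergences $\lim_n\frac1n\tilde D_\alpha$ exist and are continuous at $\alpha=1$. For these,~\cite[Theorem~3.4]{bst} shows that a surplus linear in $n$ reduces the bottleneck to one bit. We show that with a sublinear surplus it can remain arbitrarily large.

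The idea is to spread out the eigenvalues of the second state, so that a channel can move weight between its eigenspaces in only one direction. In the setting of Section~\ref{sec:necessary}, put
\begin{align}
\tau_X:=\frac{I+X/2}d\qquad\text{and}\qquad Q_a:=P_a+\dots+P_m .
\end{align}

\begin{lemma}\label{lem:oneway}
Let $X,X'\in\cV$ have norm at most one and let $\eps,\mu\in[0,1]$. Suppose that a channel $\cE$ on $\CC^d$ satisfies $T(\cE(\tau_X),\tau_{X'})\le\eps$ and $\tr Q_a\cE(I-Q_a)\le d\mu^2$ for all $a$. Then, for all $a$ and $b$,
\begin{align}
\big\|\cE(P_a\tau_XP_b)-P_a\tau_{X'}P_b\big\|_1\le21\sqrt{\eps+\mu}.
\end{align}
\end{lemma}

\begin{proof}
Write $\tau=\tau_X$, $Q=Q_a$ and $Q^\perp=I-Q$. Note that $I/(2d)\le\tau\le2I/d$ and $\tr Q\tau=\tr Q\tau_{X'}$. By assumption, $\sum_l\|QK_lQ^\perp\|_2^2\le d\mu^2$. Let
\begin{align*}
v^2:=\sum_l\|QK_lQ\tau^{1/2}\|_2^2=\tr Q\tau-\sum_l\|Q^\perp K_lQ\tau^{1/2}\|_2^2\le1 .
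\end{align*}
The triangle inequality gives
\begin{align*}
\tr Q\tau-\eps\le\tr Q\cE(\tau)=\sum_l\|QK_l\tau^{1/2}\|_2^2\le(v+\sqrt2\mu)^2\le v^2+5\mu .
\end{align*}
It follows that $\sum_l\|Q^\perp K_lQ\|_2^2\le2d(\eps+5\mu)$, and so $\sum_l\|[Q,K_l]\|_2^2\le11d(\eps+\mu)$. Since $P_a=Q_a-Q_{a+1}$, with $Q_{m+1}=0$, we conclude that
\begin{align*}
\sum_l\|[P_a,K_l]\tau^{1/2}\|_2^2\le88(\eps+\mu).
\end{align*}
By the Cauchy--Schwarz inequality, the operator
\begin{align*}
\cE(P_a\tau P_b)-P_a\cE(\tau)P_b=\sum_l\Big([K_l,P_a]\tau P_bK_l^\dagger+P_aK_l\tau[P_b,K_l^\dagger]\Big)
\end{align*}
has trace norm at most $19\sqrt{\eps+\mu}$. Replacing $\cE(\tau)$ by $\tau_{X'}$ costs at most $2\eps$.
\end{proof}

\begin{theorem}[Sublinear surplus]\label{th:sequences}
There is a universal $c>0$ with the following property. Let $\lambda\ge0$, let $w_n=o(n)$ be non-negative integers, and let $d_n\ge12$ be arbitrary integers. Then there are dichotomies $B_n=(\rho^n,\sigma^n)$ of dimension $d_n+1$, with $\frac1n\tilde D_\alpha(\rho^n\|\sigma^n)\to\lambda$ for all $\alpha\ge\frac12$, such that
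\begin{align*}
A_n:=\big(\rho^n\otimes\kb00^{\otimes w_n},\ \sigma^n\otimes(I/2)^{\otimes w_n}\big)
\end{align*}
satisfies, for every $n$,
\begin{align}
\err(A_n\to B_n)=0\qquad\text{and}\qquad\err_k(A_n\to B_n)\ge c\quad\text{for all }k\le d_n/2 .
\end{align}
\end{theorem}

\begin{proof}
Take $X$, $P_1,\dots,P_5$ and $(\rho,\sigma)$ from the proof of Theorem~\ref{th:rigid} with $d=d_n$. Set
\begin{align*}
\mu:=\tfrac12(2100\,C)^{-2},\qquad M:=2^{w_n+1}\mu^{-2},\qquad q:=2^{-\lambda n-1}.
\end{align*}
Let $\hat\sigma$ be the state proportional to $\hat S:=\sum_aM^{-a}P_a$, and define
\begin{align*}
\rho^n:=\tau_X\oplus0,\qquad\sigma^n:=q\hat\sigma\oplus(1-q).
\end{align*}
Then $\tilde D_\alpha(\rho^n\|\sigma^n)=\lambda n+1+\tilde D_\alpha(\tau_X\|\hat\sigma)$. The last term is $o(n)$ because $\tau_X\le2M^4\hat\sigma$. Discarding the $w_n$ qubits transforms $A_n$ into $B_n$ exactly.

Now let $\cF$ attain $\eps:=\err_k(A_n\to B_n)$. We build a channel $\cE$ on $\CC^d$ as follows. Embed the input in the first summand, append $\kb00^{\otimes w_n}$ and apply $\cF$. Then measure which summand the output lies in, and replace it by $\hat\sigma$ if it lies in the second. This channel has Schmidt number at most $k$ and satisfies $T(\cE(\tau_X),\tau_X)\le\eps$.

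The state $(\hat\sigma\oplus0)\otimes\kb00^{\otimes w_n}$ is at most $2^{w_n}/q$ times the second state of $A_n$. Hence $\cE(\hat\sigma)\le(2^{w_n}+1)\hat\sigma$. Since $\hat S\ge M^{1-a}(I-Q_a)$ and $\tr Q_a\hat S\le dM^{-a}$, we find
\begin{align*}
\tr Q_a\cE(I-Q_a)\le2^{w_n+1}d/M=d\mu^2 .
\end{align*}
Lemma~\ref{lem:oneway} therefore applies with $X'=X$. Both $\rho$ and $\sigma$ are linear combinations of the $25$ operators $P_a\tau_XP_b$ with coefficients in $[0,2]$, so $\cE$ moves each of them by at most $525\sqrt{\eps+\mu}$ in trace distance. For $k\le d/2$, inequalities~\eqref{eq:rank} and~\eqref{eq:rigid} give $\frac12\le1050\,C\sqrt{\eps+\mu}$. Thus $\eps\ge\mu$, and we take $c=\mu$.
\end{proof}

\section{Criteria for pairwise state transformation}\label{sec:criteria}

The condition in~\cite[Lemma~3.3]{bst} compares a number computed from the initial pair with a number computed from the target. We now ask how many such comparisons are needed for a condition that is nearly necessary as well. An \emph{$(\eps,\delta)$-criterion of length $N$} on a class of dichotomies consists of real functions $f_1,g_1,\dots,f_N,g_N$ such that, for all $A$ and $B$ in the class,
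\begin{align}
\err(A\to B)\le\eps\ \implies\ f_i(A)\ge g_i(B)\ \text{for all }i\ \implies\ \err(A\to B)\le\eps+\delta .
\end{align}
The functions need not be continuous, computable or monotone.

For commuting dichotomies, $\err(A\to B)\le\eps$ holds if and only if
$D_h^x(\rho_1\|\sigma_1)\ge D_h^{x-\eps}(\rho_2\|\sigma_2)$ for all $x\in(\eps,1)$, where $D_h^x$ is the hypothesis testing divergence with type-I error $x$ (see~\cite{renes} and~\cite[Eq.~(2)]{lipka}). Since $D_h^x$ is monotone in $x$, the values $x=\eps+\delta,\eps+2\delta,\dots$ below one give a criterion of length at most $1/\delta$, valid in all dimensions.

Our lower bounds use the standard example from the dimension theory of partial orders~\cite{dm}.

\begin{lemma}\label{lem:crown}
Suppose that a class contains $A_1,B_1,\dots,A_N,B_N$ with $\err(A_x\to B_y)\le\eps$ for $x\ne y$ and $\err(A_x\to B_x)>\eps+\delta$ for all $x$. Then every $(\eps,\delta)$-criterion on it has length at least $N$.
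\end{lemma}

\begin{proof}
Each pair $(A_x,B_x)$ violates some inequality. If two indices $x\ne y$ violated the same one, then $f_i(A_x)<g_i(B_x)\le f_i(A_y)<g_i(B_y)\le f_i(A_x)$.
\end{proof}

\begin{theorem}[No finite criterion]\label{th:infinite}
There is a $\delta>0$ such that the dichotomies of dimension at most four admit no $(0,\delta)$-criterion of finite length.
\end{theorem}

\begin{remark}
The proof uses a three-level state and its transpose. Such pairs also appear in~\cite{additive}, where they limit exact conversion rates. The point here is that there are two different ways to perform the transposition, and either one is enough.
\end{remark}

\begin{proof}
On $\CC^3$, take $P_a=\kb aa$ and $X=\frac i2(Z-Z^\dagger)$, where $Z=\kb12+\kb23+\kb31$. Exchanging any two basis vectors maps $X$ to $-X$. Fix $N$ and a small $u\in(0,\frac12)$. For $x,y\in\{1,\dots,N\}$, define
\begin{align*}
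A_x&:=\big(\tau_X\oplus0,\ \diag(u^{2x},\,u^{4N-2x},\,u^{4N},\,*)\big),\\
B_y&:=\big(\tau_{-X},\ \diag(*,\,u^{2y+1},\,u^{4N-2y+1})\big),
\end{align*}
where $*$ is fixed by normalization.

Let $x\ne y$. Measure whether the input lies in $\CC^3$. If it does, exchange basis vectors $1$ and $2$ when $x>y$, and basis vectors $2$ and $3$ when $x<y$. This maps $\tau_X$ to $\tau_{-X}$. It also maps $\diag(u^{2x},u^{4N-2x},u^{4N})$ to a matrix that is entrywise at most the second state of $B_y$. On the other outcome, prepare the normalized difference of these two matrices. This shows that $\err(A_x\to B_y)=0$.

Next let $\eps:=\err(A_x\to B_x)$, and let $\cE$ be the restriction of an optimal channel to $\CC^3$. Exactness on the second state implies
\begin{align*}
\tr(P_2+P_3)\cE(P_1)\le2u\qquad\text{and}\qquad\tr P_3\cE(P_1+P_2)\le u .
\end{align*}
Lemma~\ref{lem:oneway} thus applies with $X'=-X$ and $\mu=\sqrt u$. The diagonal entries of $\tau_X$ are $\frac13$ and the others have modulus $\frac1{12}$. For the all-ones matrix $J$, we obtain
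\begin{align*}
\|\cE(J)-(2I-J)\|_1\le(3\cdot3+6\cdot12)\cdot21\sqrt{\eps+\mu}=1701\sqrt{\eps+\mu}.
\end{align*}
The left-hand side is at least one, because $\cE(J)\ge0$ while $2I-J$ has the eigenvalue $-1$. For small enough $u$, we therefore have $\eps>\delta:=\frac12\cdot1701^{-2}$. Since $N$ was arbitrary, Lemma~\ref{lem:crown} concludes the proof.
\end{proof}

This example needs unbounded divergences. Let $\mathcal B_d$ be the class of dichotomies on $\CC^d$ with $\rho\le2\sigma$, that is, with max-divergence at most one bit. On this class finite criteria exist, but the logarithm of their length is in general of the same order as for an exhaustive list.

\begin{theorem}[Length of criteria]\label{th:count}
\leavevmode
\begin{enumerate}
\item[(i)] For all $d$, all $\eps\ge0$ and all $\delta\in(0,1)$, the class $\mathcal B_d$ has an $(\eps,\delta)$-criterion of length at most $(14/\delta)^{4d^2}$.
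\item[(ii)] There are universal $c,\delta>0$ such that, for every sufficiently large $d$, there is a threshold $\eps=\eps(d)$ for which every $(\eps,\delta)$-criterion on $\mathcal B_d$ has length at least $2^{cd^2}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part~(ii) is related to Pisier's exponentially large families of separated quantum expanders~\cite{pisier}, and the moment estimate in its proof follows~\cite{ht,pisier}. Separation alone does not suffice here, since Lemma~\ref{lem:crown} also needs all transformations with $x\ne y$ to be more accurate.
\end{remark}

We use two standard Gaussian estimates~\cite{ds}. First, an $\ell$-Lipschitz function of independent standard normal variables deviates from its mean by more than $u$ with probability at most $2e^{-u^2/(2\ell^2)}$. Second, for $r\ge s$, all singular values of an $r\times s$ matrix of such variables lie within $\sqrt s+u$ of $\sqrt r$, except with probability $2e^{-u^2/2}$. In particular, the $L^{2p}$ norm of its operator norm is at most $\sqrt r+\sqrt s+O(\sqrt p)$.

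\begin{proof}[Proof of (i)]
Let $(\rho,\sigma)$ and $(\rho',\sigma')$ in $\mathcal B_d$ differ by at most $\eta\le1$ in trace norm in each component. Following~\cite{dr}, put $\Lambda:=\sigma'+(\sigma-\sigma')_+$ and $R:=\sigma'^{1/2}\Lambda^{-1/2}$. Then $R$ is a contraction and $R\sigma R^\dagger\le\sigma'$. Complete $Y\mapsto RYR^\dagger$ to a channel by preparing, on failure, the normalized operator $\sigma'-R\sigma R^\dagger$ (or any state, if this is zero). This channel maps $\sigma$ to $\sigma'$. Since $\rho\le2\Lambda$, the Powers--St{\o}rmer inequality gives
\begin{align*}
\|(I-R)\rho^{1/2}\|_2^2\le2\|\Lambda^{1/2}-\sigma'^{1/2}\|_2^2\le2\eta .
\end{align*}
Hence $\|R\rho R^\dagger-\rho\|_1\le2\sqrt{2\eta}$, and the transformation error is at most $2\sqrt{2\eta}+\eta\le4\sqrt\eta$.

Take $\eta=\delta^2/64$. By a volume estimate, $\mathcal B_d$ contains an $\eta$-net $\{Z_i\}$ of size at most $(3/\eta)^{2d^2}\le(14/\delta)^{4d^2}$. Set
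\begin{align*}
f_i(A):=\err(Z_i\to A)+\eps\qquad\text{and}\qquad g_i(B):=\err(Z_i\to B).
\end{align*}
If $\err(A\to B)\le\eps$, all inequalities hold by the triangle inequality. Conversely, suppose that they hold, and choose $Z_i$ within $\eta$ of $A$. Then $\err(A\to B)\le\delta/2+g_i(B)\le\delta/2+f_i(A)\le\eps+\delta$.
\end{proof}

\begin{proof}[Proof of (ii)]
Fix $m=2^{20}$, and let the $P_a$ be coordinate projectors whose ranks differ by at most one. For arbitrary $X,X'\in\cV$, define
\begin{align*}
\Delta(X,X'):=\min\Big\{\tfrac1d\|\cE(X)-X'\|_1:\ \cE\text{ is a channel with }\cE(S)=S\Big\}.
\end{align*}
This function is $d^{-1/2}$-Lipschitz in each argument for the Hilbert--Schmidt norm. If $\|X\|,\|X'\|\le6$, then
\begin{align}\label{eq:scale}
\err\big((\rho_{X/6},\sigma)\to(\rho_{X'/6},\sigma)\big)=\kappa\,\Delta(X,X'),\qquad\kappa:=\frac d{24\tr S}\ge\frac1{48}.
\end{align}
Let $G\in\cV$ be real symmetric, with independent $N(0,1/d)$ entries above the diagonal blocks.

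\emph{Step 1: independent matrices are far apart.} Let $G'$ be an independent copy of $G$. We show that $\EE\Delta(G,G')\ge c_0$ for a universal $c_0>0$ and all large $d$.

The matrix $G$ arises by removing the diagonal blocks of $(Z+Z^T)/\sqrt{2d}$, where $Z$ has independent standard normal entries. So $\|G\|\le2\sqrt2\|Z\|/\sqrt d$. With $p:=\lceil\log d\rceil$ and $d$ large, the Gaussian estimates give
\begin{align}\label{eq:moments}
\EE\|G\|^{2p}\le6^{2p}\qquad\text{and}\qquad\EE\max_{a\ne b}\|G_{ab}\|^{2p}\le(3/\sqrt m)^{2p}.
\end{align}
Applied to $Z$ and to the tall matrices $GP_b$, they also show that
\begin{align}\label{eq:typical}
\|G\|\le6\qquad\text{and}\qquad\sum_bP_bG^2P_b\ge I/2
\end{align}
with probability tending to one.

The map $\Phi(K):=\sum_{a\ne b}(G'_{ab})^TKG_{ab}$ is represented by the symmetric matrix $\sum_{a\ne b}G'_{ab}\otimes G_{ab}$. For a word $w$ of $2p$ index pairs, let $G_w$ be the corresponding product of blocks. Each $\EE\tr G_w$ is a sum of moments of independent centred Gaussians, so it is non-negative. By~\eqref{eq:moments},
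\begin{align*}
\EE\tr\Phi^{2p}=\sum_w(\EE\tr G_w)^2\le\Big(\max_w\EE\tr G_w\Big)\,\EE\tr G^{2p}\le d^2(18/\sqrt m)^{2p}.
\end{align*}
Thus $\EE\|\Phi\|\le36/\sqrt m$, and $\|\Phi\|\le\frac14$ with probability at least $\frac34$.

Each $\|G_{ab}\|_2^2$ has variance at most two. Hence, for large $d$, the following hold together with probability at least $\frac12$: both $G$ and $G'$ satisfy~\eqref{eq:typical}, $\|\Phi\|\le\frac14$, and $\sum_{a\ne b}\big|\|G_{ab}\|_2^2-\|G'_{ab}\|_2^2\big|\le\sqrt d$. On this event, expanding the squares gives
\begin{align*}
\sum_{a\ne b}\|G'_{ab}K-KG_{ab}\|_2^2\ge\big(\tfrac12+\tfrac12-2\|\Phi\|\big)\|K\|_2^2\ge\tfrac12\|K\|_2^2
\end{align*}
for every $K$. Lemma~\ref{lem:intertwine}, applied to $G/6$ and $G'/6$, then yields
\begin{align*}
\frac d{72}\le C_m\Big(\frac d6\,\Delta(G,G')+\frac{\sqrt d}{36}\Big).
\end{align*}
For large $d$, this proves the claim with $c_0=1/(26\,C_m)$.

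\emph{Step 2: choosing a correlation.} For $j\ge0$, let $\varphi(j)$ be the mean of $\Delta$ on two jointly Gaussian copies of $G$ with correlation $1-2^{-j}$. Step~1 gives $\varphi(0)\ge c_0$. The identity channel and $\EE\|G\|_2^2\le d$ give $\varphi(j)\le2^{(1-j)/2}$. Choose a universal $j_0\ge1$ with $2^{(1-j_0)/2}\le c_0/2$, and set $\gamma:=c_0/(6j_0)$. Then some $j\in\{1,\dots,j_0\}$, which may depend on $d$, satisfies
\begin{align}\label{eq:jump}
\varphi(j-1)\ge\varphi(j)+3\gamma .
\end{align}

\emph{Step 3: the family.} Let $N:=\lfloor\frac14e^{\gamma^2d^2/32}\rfloor$ and let $G_0,\dots,G_N$ be independent copies of $G$. For $x=1,\dots,N$, put
\begin{align*}
X_x^\pm:=\sqrt{1-2^{-j}}\,G_0\pm\sqrt{2^{-j}}\,G_x .
\end{align*}
Each of these is distributed as $G$. The correlation of $X_x^+$ and $X_y^-$ is $1-2^{-j}$ if $x\ne y$, and $1-2^{-(j-1)}$ if $x=y$. As a function of the underlying standard normal variables, $\Delta(X_x^+,X_y^-)$ is $2\sqrt2/d$-Lipschitz. All $N^2$ of these values are therefore within $\gamma$ of their means, except with probability $2N^2e^{-\gamma^2d^2/16}\le\frac18$. By~\eqref{eq:typical} and Markov's inequality, with probability tending to one at least half of the indices have $\|X_x^\pm\|\le6$.

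Fix an outcome with both properties and keep only those indices. The dichotomies $A_x:=(\rho_{X_x^+/6},\sigma)$ and $B_x:=(\rho_{X_x^-/6},\sigma)$ lie in $\mathcal B_d$. With $\eps:=\kappa(\varphi(j)+\gamma)$, equations~\eqref{eq:scale} and~\eqref{eq:jump} give
\begin{align*}
\err(A_x\to B_y)\le\eps\quad(x\ne y)\qquad\text{and}\qquad\err(A_x\to B_x)\ge\eps+\gamma/48 .
\end{align*}
By Lemma~\ref{lem:crown}, every $(\eps,\gamma/49)$-criterion has length at least $N/2$.
\end{proof}

\section{Applications to athermality and compression}\label{sec:app}

In the resource theory of athermality, $\sigma$ is a Gibbs state and the free operations are Gibbs-preserving. For $d\ge12$, the state $\sigma$ of Theorem~\ref{th:rigid} belongs to a Hamiltonian with at most five energy levels, all within a window of width $k_BT\ln2$. The excess free energy of $\rho$ is also below $k_BT\ln2$. Yet a Gibbs-preserving process that stores $\rho$ and later restores it with error $\eps$ needs a quantum memory of dimension at least $(1-C\eps)d$. A state without energy coherence needs only a classical memory with $\lceil1/\eps\rceil$ values, by Proposition~\ref{prop:classical}. The qubits in Theorem~\ref{th:sequences} are a supply of work. For any prescribed supply, that theorem gives a state whose accurate storage still needs more than half of $d_n$ dimensions.

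Rigidity also constrains blind compression, where a source emits $n$ independent letters, each equal to $\rho$ or $\sigma$ with probability $\frac12$. A code of rate $R$ is a channel on the $n$ systems that passes them through $nR$ qubits and an unlimited classical register, without shared entanglement. Its \emph{error per letter} is the expected trace distance between a letter and the corresponding output marginal, averaged over positions. The Holevo information of such a source is at most one bit.

\begin{corollary}
For the two states of Theorem~\ref{th:rigid}, every code with error per letter $\eps$ has rate $R\ge(1-20\,C\eps)\log d-4$.
\end{corollary}

The nearly maximal rate found in~\cite{alt} for errors that shrink with $d$ thus occurs at a dimension-independent error for two non-commuting states.

\begin{proof}
Let $\omega:=(\rho+\sigma)/2$, so that $\omega\le5I/(2d)$. Feed the code $n$ copies of $\omega$ purified by systems $E_i$, and call the outputs $O_i$. Let $\cE_i$ be the channel from input $i$ to output $i$ when all other inputs are $\omega$, and let $\eps_i$ be the error at position $i$. By convexity, $T(\cE_i(\rho),\rho)+T(\cE_i(\sigma),\sigma)\le2\eps_i$. If $K_l$ are the Kraus operators of $\cE_i$, the infidelity of $E_iO_i$ with the purification of $\omega$ is
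\begin{align*}
1-\sum_l|\tr\omega K_l|^2=\sum_l\min_z\|(K_l-zI)\omega^{1/2}\|_2^2\le\tfrac52\big(1-F_e(\cE_i)\big)\le5C\eps_i .
\end{align*}
The quantum Fano inequality gives $H(E_iO_i)\le1+10\,C\eps_i\log d$, and $H(E_i)\ge\log d-2$. By the Araki--Lieb inequality,
\begin{align*}
H(E_i|O_i)\le2H(E_iO_i)-H(E_i)\le4-(1-20\,C\eps_i)\log d .
\end{align*}
The global state is a mixture of pure states of Schmidt rank at most $2^{nR}$. Concavity of the conditional entropy and strong subadditivity give $-nR\le H(E^n|O^n)\le\sum_iH(E_i|O_i)$, and the claim follows.
\end{proof}

\section{Discussion}\label{sec:discussion}

Allowing a small error does not by itself make quantum dichotomies simple. The reduction to one bit and one number in~\cite{bst} rests on the asymptotic regularity and the strict entropy gap assumed there. Without them, no dimension-independent number of qubits or of comparisons gives an arbitrarily accurate theory.

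Our bounds are worst-case statements. They do not describe tensor powers of a fixed pair, which Schur--Weyl duality compresses exactly into a dimension polynomial in the number of copies. In particular, they do not determine the optimal error exponents for independent copies.

The universal constants obtained here are very small and have not been optimized. Theorem~\ref{th:bottleneck} shows that
\begin{align}
\eps_*:=\lim_{k\to\infty}\ \sup_A\ \err_k(A\to A),
\end{align}
with the supremum over dichotomies of all dimensions, is strictly positive. This is the threshold above which all quantum dichotomies can be compressed to a bounded number of qubits, and its value is open. We also do not know whether the bound $2^{cd^2}$ of Theorem~\ref{th:count} holds at the threshold $\eps=0$.

\end{document}
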